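\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newcommand{\I}{\mathbb{I}}

\title{A short proof of practical stability for data-driven distributed MPC with consistency constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the practical stability theorem of K\"ohler, Berberich, M\"uller and Allg\"ower for data-driven distributed model predictive control (MPC) of dynamically coupled linear systems.
As in their work, we assume controllable subsystems, noise-free persistently exciting data, terminal ingredients, initial feasibility, a bound on the effect of replanning, and a small consistency tolerance.
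The consistency constraints keep the closed loop near each plan for one horizon.
Together with the triangle inequality, this shows that the square root of each local optimal cost contracts over that horizon, up to an explicit offset.
No detectability argument, storage function or Lyapunov stability theorem is needed.
The proof yields an exponential bound for the extended state, and it uses the quadratic upper bound on the optimal cost only at the initial time.
\end{abstract}

\noindent\emph{Keywords:} Predictive control, distributed control, data-driven control, consistency constraints, practical stability.

\section{Introduction}
Stability of model predictive control (MPC) is usually established by showing that the optimal cost decreases along the closed loop, see e.g.\ \citet{rawlings}.
In non-iterative distributed MPC, each subsystem plans against trajectories announced by its neighbours, and the decrease is perturbed whenever they replan.
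Consistency constraints limit this perturbation by tying each plan to the previous one \citep{dunbarmurray,dunbar}.

A second difficulty appears when predictions are made from input-output data by means of the Fundamental Lemma \citep{willems}.
The stage cost then weights only inputs and outputs and is merely semidefinite in the state.
The usual remedy is to add an input-output-to-state stability (IOSS) Lyapunov function \citep{cai} to the optimal cost, see \citet{berberich} and the survey by \citet{survey}.

\citet{koehler} face both difficulties and prove that their data-driven distributed MPC scheme is practically stabilising.
They pass from observability to detectability to an IOSS Lyapunov function and combine it with the sum of the optimal costs.
Cost-dependent cross terms are absorbed using a quadratic upper bound on the cost at all times and a further reduction of the consistency tolerance.
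The conclusion then follows from a practical stability theorem of \citet{gruene}.
We know of no other proof of this result.
The first step could be shortened with an explicit storage function for input-output models \citep[Proposition~1]{bold}, but the remaining steps would still be needed.

In this paper, we replace all of these steps by one observation.
Because of the consistency constraints, the stage costs in a plan are nearly those that the closed loop pays during the next horizon.
Hence, a fixed fraction of the optimal cost is used up in every horizon, apart from an error.
Working with norms instead of squared norms makes this error additive, so there is nothing to absorb.
The resulting Theorem~\ref{thm:stab} keeps the original hypotheses on data, terminal ingredients, initial feasibility and replanning (Assumptions~\ref{a:data}--\ref{a:replan}).
It drops observability, needs the cost bound only at time zero, and restricts the tolerance only as required for recursive feasibility.
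Apart from linear algebra, the only result we import is the Fundamental Lemma, which gives the prediction constraint its meaning.

The scheme, its assumptions and the feasibility argument are due to \citet{koehler}.
The square root of the optimal cost was used as a Lyapunov function by \citet{liao}, for centralised MPC with a positive definite stage cost and an upper bound on the optimal cost.
Multi-step estimates that compare the closed loop with an earlier plan appear in \citet{noroozi}, for a different distributed scheme that imposes a finite-step small-gain inequality as a constraint.
Our contribution is to derive the contraction from the consistency constraints.

\section{Preliminaries}
We write $(a_1,\dots,a_r)$ for the column obtained by stacking vectors or scalars, and $x_{[a,b]}=(x_a,\dots,x_b)$.
The set $\I_{[a,b]}$ contains the integers $k$ with $a\le k\le b$.
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^\top Px$.
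The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.
For a sequence $x_{[0,N-1]}$, the Hankel matrix $H_K(x)$ has the columns $x_{[k,k+K-1]}$, $k\in\I_{[0,N-K]}$.
The sequence is persistently exciting of order $K$ if $H_K(x)$ has full row rank.

\begin{lem}[\citealp{willems}; state-space form in \citealp{waarde}]\label{lem:fl}
Consider $x_{t+1}=Ax_t+Bw_t$, $y_t=Cx_t+Dw_t$ with $x_t\in\mathbb R^n$ and $(A,B)$ controllable.
Let $(w^{\mathrm d},y^{\mathrm d})$ be an input-output trajectory whose input is persistently exciting of order $K+n$.
Then the input-output trajectories of length $K$ are exactly the vectors $(H_K(w^{\mathrm d})\alpha,H_K(y^{\mathrm d})\alpha)$.
\end{lem}

\section{The distributed MPC scheme}
This section restates the setting of \citet{koehler}. The only change in notation is that shifted trajectories carry a bar.

\subsection{System representation}
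Subsystem $i\in\mathcal V=\{1,\dots,M\}$ has neighbours $\mathcal N_i\subseteq\mathcal V\setminus\{i\}$ and evolves for $t\ge-n$ according to
\begin{equation}\label{eq:sys}
x^i_{t+1}=A_{ii}x^i_t+B_{ii}u^i_t+\sum_{j\in\mathcal N_i}B_{ij}y^j_t,\qquad
y^i_t=C_{ii}x^i_t+D_{ii}u^i_t,
\end{equation}
with $x^i_t\in\mathbb R^n$.
From time $0$ on, its input must lie in a compact set $\mathcal U_i$.
The neighbours' outputs are stacked in $y^{-i}$, and $L\ge1$ is the prediction horizon.

\begin{assum}\label{a:data}
For each $i$, the system~\eqref{eq:sys} with input $(u^i,y^{-i})$ is controllable.
A trajectory $(u^{i,\mathrm d},y^{-i,\mathrm d},y^{i,\mathrm d})$ of length $N$ is available in which this input is persistently exciting of order $L+2n$.
\end{assum}

The order $L+2n$ is the one required by the algorithm of \citet{koehler}.
Define the extended states
\begin{equation}\label{eq:xi}
\xi^i_t=\bigl(u^i_{[t-n,t-1]},\,y^{-i}_{[t-n,t-1]},\,y^i_{[t-n,t-1]}\bigr),\qquad \xi_t=(\xi^1_t,\dots,\xi^M_t).
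\end{equation}
By the Cayley--Hamilton theorem, the state cancels from a suitable linear combination of $y^i_{t-n},\dots,y^i_t$ with leading coefficient one.
Thus there are fixed matrices such that every trajectory satisfies
\begin{equation}\label{eq:arx}
y^i_t=\tilde C_i\xi^i_t+D_{ii}u^i_t,\qquad
\xi^i_{t+1}=\tilde A_i\xi^i_t+\tilde B_iu^i_t+\tilde B_{-i}y^{-i}_t .
\end{equation}
The second equation discards the oldest samples and appends the newest.

\subsection{Local optimisation problem}
At time $t$, subsystem $i$ holds a reference $\bar u^i(t),\bar y^i(t)$, the neighbours' references $\bar y^{-i}(t)$, and a candidate $\hat u^i(t),\hat y^i(t)$.
These are indexed by $k\in\I_{[-n,L-1]}$ and are specified in Section~\ref{sec:alg}.
For a plan $u,y$ with the same indices, put
\[
\xi^i_k(t)=\bigl(u_{[k-n,k-1]},\,\bar y^{-i}_{[k-n,k-1]}(t),\,y_{[k-n,k-1]}\bigr),\qquad k\in\I_{[0,L]}.
\]
Given $Q_i,R_i,P_i\succ0$ and a tolerance $\Omega_i\ge0$, the subsystem solves
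\begin{subequations}\label{eq:ocp}
\begin{align}
V^i_t=\min_{\alpha,u,y}\ &\sum_{k=0}^{L-1}\bigl(\|u_k\|_{R_i}^2+\|y_k\|_{Q_i}^2\bigr)+\|\xi^i_L(t)\|_{P_i}^2\\
\text{s.t. }&
\begin{bmatrix}H_{L+n}(u^{i,\mathrm d})\\ H_{L+n-1}(y^{-i,\mathrm d}_{[0,N-2]})\\ H_{L+n}(y^{i,\mathrm d})\end{bmatrix}\alpha=
\begin{bmatrix}u_{[-n,L-1]}\\ \bar y^{-i}_{[-n,L-2]}(t)\\ y_{[-n,L-1]}\end{bmatrix},\label{eq:hankel}\\
&u_{[-n,-1]}=u^i_{[t-n,t-1]},\quad y_{[-n,-1]}=y^i_{[t-n,t-1]},\label{eq:init}\\
&u_k\in\mathcal U_i,\quad \|\xi^i_L(t)\|_{P_i}^2\le\theta_i\epsilon_i,\label{eq:constr}\\
&\|u_k-\bar u^i_k(t)\|^2\le\|\hat u^i_k(t)-\bar u^i_k(t)\|^2+\Omega_i,\label{eq:consu}\\
&\|y_k-\bar y^i_k(t)\|^2\le\|\hat y^i_k(t)-\bar y^i_k(t)\|^2+\Omega_i,\label{eq:consy}
\end{align}
\end{subequations}
where $k\in\I_{[0,L-1]}$.
The last two conditions are the consistency constraints.
A star marks quantities belonging to a minimiser, and a hat marks those belonging to the candidate.

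Apply Lemma~\ref{lem:fl} with $w=(u^i,y^{-i})$ and $K=L+n$, and delete the last sample of $y^{-i}$, which affects no output in the window.
This shows that \eqref{eq:hankel} has a solution $\alpha$ if and only if its right-hand side is a trajectory of~\eqref{eq:sys}.
In particular, feasible plans obey~\eqref{eq:arx}.
Since $\mathcal U_i$ is compact, the feasible plans form a compact set, and the minimum is attained whenever \eqref{eq:ocp} is feasible.

\subsection{Terminal ingredients}
\begin{assum}\label{a:term}
There are $\mu_i,\eta_i,\epsilon_i>0$, $\theta_i\in(0,1)$ and maps $\kappa_i$, $i\in\mathcal V$, with the following property.
Let $\|\xi^j\|_{P_j}^2\le\epsilon_j$ and $y^j=\tilde C_j\xi^j+D_{jj}\kappa_j(\xi^j)$ for all $j\in\mathcal V$, and put $\xi^{i,+}=\tilde A_i\xi^i+\tilde B_i\kappa_i(\xi^i)+\tilde B_{-i}y^{-i}$.
Then, for each $i$, we have $\kappa_i(\xi^i)\in\mathcal U_i$, $\|\xi^{i,+}\|_{P_i}^2\le\theta_i\epsilon_i$ and
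\begin{equation}\label{eq:term}
\|\kappa_i(\xi^i)\|_{R_i}^2+\|y^i\|_{Q_i}^2+\|\xi^{i,+}\|_{P_i}^2\le\|\xi^i\|_{P_i}^2-\eta_i\|\xi^i\|^2+\mu_i .
\end{equation}
\end{assum}

No continuity of $\kappa_i$ is required.

\subsection{Closed-loop algorithm}\label{sec:alg}
\begin{assum}\label{a:init}
At $t=0$, each subsystem knows a candidate $\hat u^i(0),\hat y^i(0)$ that is feasible in~\eqref{eq:ocp} when $\bar y^j(0)=\hat y^j(0)$ for all $j\in\mathcal V$.
\end{assum}

The choice of $\bar u^i(0)$ is immaterial for the proofs, and we take $\bar u^i(0)=\hat u^i(0)$.

\begin{alg}\label{alg}
At each time $t\ge0$, all subsystems $i$ do the following in parallel.
\begin{enumerate}
\item Solve~\eqref{eq:ocp}, apply $u^i_t=u^{i,*}_0(t)$ and measure $y^i_t$.
\item Extend the plan by $u^{i,*}_L(t)=\kappa_i(\xi^{i,*}_L(t))$ and $y^{i,*}_L(t)=\tilde C_i\xi^{i,*}_L(t)+D_{ii}u^{i,*}_L(t)$.
\item Set $\bar u^i_k(t+1)=u^{i,*}_{k+1}(t)$ and $\bar y^i_k(t+1)=y^{i,*}_{k+1}(t)$ for $k\in\I_{[-n,L-1]}$. Send $\bar y^i(t+1)$ and receive $\bar y^{-i}(t+1)$.
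\item Form the candidate with inputs $\hat u^i_k(t+1)=\bar u^i_k(t+1)$ for $k\le L-2$ and $\hat u^i_{L-1}(t+1)=\kappa_i(\hat\xi^i_{L-1}(t+1))$. Its outputs are the measured ones for $k<0$. For $k\ge0$, they follow from~\eqref{eq:arx} with the neighbours' outputs $\bar y^{-i}(t+1)$.
\end{enumerate}
\end{alg}

In practice, the outputs in Steps 2 and 4 are computed from the data by the simulation method of \citet{markovsky}. Only their values matter here.

\section{Closed-loop guarantees}
We first check that the closed loop is well defined and then prove the stability theorem.

\subsection{Recursive feasibility}
The remaining standing hypothesis of \citet{koehler} bounds the effect of the neighbours' replanning.

\begin{assum}\label{a:replan}
There are $\tilde\sigma_i,\sigma_i'\in\mathcal K$ such that, whenever Algorithm~\ref{alg} has been executed at time $t$, for all $i$ and $k\in\I_{[0,L-2]}$,
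\[
\|\hat\xi^i_{L-1}(t+1)-\xi^{i,*}_L(t)\|_{P_i}\le\tilde\sigma_i(\Omega_i),\qquad
\|\hat y^i_k(t+1)-y^{i,*}_{k+1}(t)\|_{Q_i}\le\sigma'_i(\Omega_i).
\]
\end{assum}

Fix any $\Omega_{\max}>0$ with $\tilde\sigma_i(\Omega_{\max})\le(1-\sqrt{\theta_i})\sqrt{\epsilon_i}$ for all $i$.
Write $\Omega=\max_i\Omega_i$ and $\mu=\sum_i\mu_i$.

\begin{thm}\label{thm:feas}
Let Assumptions~\ref{a:data}--\ref{a:replan} hold and $\Omega\le\Omega_{\max}$.
Then, for all $i$ and $t\ge0$, the candidate is feasible in~\eqref{eq:ocp}, $y^i_t=y^{i,*}_0(t)$, and \eqref{eq:term} holds with $\xi^i=\hat\xi^i_{L-1}(t+1)$ and $\xi^{i,+}=\hat\xi^i_L(t+1)$.
\end{thm}

\begin{proof}
We show by induction that all candidates at time $t$ are feasible and that $\bar y^i_{[-n,-1]}(t)=y^i_{[t-n,t-1]}$ for all $i$.
For $t=0$, this is Assumption~\ref{a:init}.
If it holds at time $t$, then $\xi^{i,*}_0(t)=\xi^i_t$, and \eqref{eq:arx} gives $y^{i,*}_0(t)=y^i_t$.
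Hence, the references at time $t+1$ again start with the measured values.
The new candidate therefore continues a true trajectory of~\eqref{eq:sys} and satisfies \eqref{eq:hankel} and~\eqref{eq:init}.
It satisfies \eqref{eq:consu} and \eqref{eq:consy} trivially, and it inherits the input constraints for $k\le L-2$.

By Assumption~\ref{a:replan}, $\|\hat\xi^i_{L-1}(t+1)\|_{P_i}\le\sqrt{\theta_i\epsilon_i}+\tilde\sigma_i(\Omega_i)\le\sqrt{\epsilon_i}$.
Thus Assumption~\ref{a:term} applies to $\xi^i=\hat\xi^i_{L-1}(t+1)$ and $\xi^j=\xi^{j,*}_L(t)$, $j\ne i$.
For this choice, $y^j=\bar y^j_{L-1}(t+1)$ for $j\ne i$, so $\xi^{i,+}=\hat\xi^i_L(t+1)$.
This yields the rest of~\eqref{eq:constr}, as well as~\eqref{eq:term}.
\end{proof}

\subsection{Practical stability}
\citet{koehler} require the following bound at every time. We need it only once.

\begin{assum}\label{a:cost}
There is $c>0$ such that $\sum_iV^i_0\le c\|\xi_0\|^2$ for all initial conditions under consideration.
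\end{assum}

Choose $\rho\in(0,1)$ with $(1-\rho^2)\|P_i\|\le\eta_i$ for all $i$, and define $e_i\in\mathcal K_\infty$ by
\[
e_i(r)^2=(\|Q_i\|+\|R_i\|)\,r+\|Q_i\|\|Q_i^{-1}\|\,\sigma_i'(r)^2+\tilde\sigma_i(r)^2 .
\]

\begin{thm}\label{thm:stab}
Let Assumptions~\ref{a:data}--\ref{a:replan} hold and $\Omega\le\Omega_{\max}$.
Under Algorithm~\ref{alg}, for all $i$ and $t\ge0$,
\begin{equation}\label{eq:local}
\sqrt{V^i_t}\le\rho^{\lfloor t/L\rfloor}\sqrt{V^i_0}+\frac{3L}{\rho(1-\rho)}\sqrt{L\,e_i(\Omega_i)^2+\mu_i}\,.
\end{equation}
If Assumption~\ref{a:cost} also holds, then there are $\beta\in\mathcal{KL}$ and $\delta_1,\delta_2\in\mathcal K_\infty$, independent of $\xi_0$, $\Omega$ and $\mu$, such that for all $t\ge0$,
\begin{equation}\label{eq:global}
\|\xi_t\|\le\beta(\|\xi_0\|,t)+\delta_1(\Omega)+\delta_2(\mu).
\end{equation}
Moreover, $\beta$ is linear in its first argument and decays exponentially in its second.
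\end{thm}

\begin{proof}
Fix $i$ and omit it, except in $\Omega_i$ and $\mu_i$.
Put $\tau=\sqrt{1-\rho^2}$, $e=e_i(\Omega_i)$, $d=\sqrt{Le^2+\mu_i}$ and
\begin{align*}
s_k(t)&=\bigl(R^{1/2}u^*_k(t),\,Q^{1/2}y^*_k(t)\bigr),& z(t)&=P^{1/2}\xi^*_L(t),\\
v_t&=\|(s_0(t),\dots,s_{L-1}(t),z(t))\|=\sqrt{V_t},& b_t&=(s_0(t),\tau z(t)).
\end{align*}
So $v_t$ is the length of the plan, and $b_t$ will be the part of it that is used up at time $t$.
Define $\hat s_k$ like $s_k$ from the candidate at time $t+1$, and let $\hat z=P^{1/2}\hat\xi_{L-1}(t+1)$.
For $k\in\I_{[0,L-2]}$,
\begin{equation}\label{eq:close}
\|\hat s_k-s_{k+1}(t)\|\le e,\qquad\|\hat z-z(t)\|\le e,\qquad\|s_k(t+1)-s_{k+1}(t)\|\le e.
\end{equation}
The first two bounds follow from Assumption~\ref{a:replan} and $\hat u_k(t+1)=u^*_{k+1}(t)$.
For the same reasons, the right-hand sides of \eqref{eq:consu} and \eqref{eq:consy} at time $t+1$ are at most $\Omega_i$ and $\|Q^{-1}\|\sigma'(\Omega_i)^2+\Omega_i$, which gives the third.

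\emph{Step 1: cost decrease.}
Optimality, Theorem~\ref{thm:feas} and the choice of $\rho$ give $v_{t+1}\le\|(\hat s_0,\dots,\hat s_{L-2},\rho\hat z,\sqrt{\mu_i})\|$.
By~\eqref{eq:close}, this vector is within distance $d$ of $(s_1(t),\dots,s_{L-1}(t),\rho z(t),0)$.
Append $b_t$ to both vectors. Since $\rho^2+\tau^2=1$, the second one then has length $v_t$, so
\begin{equation}\label{eq:one}
\|(v_{t+1},b_t)\|\le v_t+d .
\end{equation}
Consequently, $\|(v_{t+1},b_t,w)\|\le\|(v_t+d,w)\|\le\|(v_t,w)\|+d$ for every vector $w$.
Using this at the times $t+L-1,\dots,t$ yields
\begin{equation}\label{eq:many}
\|(v_{t+L},b_t,\dots,b_{t+L-1})\|\le v_t+Ld .
\end{equation}

\emph{Step 2: contraction.}
The third bound in~\eqref{eq:close}, used $k$ times, gives $\|s_0(t+k)-s_k(t)\|\le ke$ for $k\in\I_{[0,L-1]}$.
In~\eqref{eq:many}, delete the blocks $\tau z(t+k)$ with $k\ge1$ and replace each $s_0(t+k)$ by $s_k(t)$.
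The norm grows by at most $L^{3/2}e\le Ld$.
Since $\tau\le1$, we obtain
\[
\|(v_{t+L},\tau v_t)\|\le\|(v_{t+L},s_0(t),\dots,s_{L-1}(t),\tau z(t))\|\le v_t+2Ld .
\]
Taking the inner product of $(v_{t+L},\tau v_t)$ with the unit vector $(\rho,\tau)$ gives $\rho v_{t+L}+\tau^2v_t\le v_t+2Ld$, that is,
\[
v_{t+L}\le\rho v_t+2Ld/\rho .
\]
By~\eqref{eq:one}, $v_t\le v_0+Ld$ for $t<L$. Summing the geometric series proves~\eqref{eq:local}.

\emph{Step 3: the extended state.}
By~\eqref{eq:xi}, $\xi_t$ lists the inputs and outputs at the times $t-n,\dots,t-1$, each at most $M$ times.
Those at negative times occur only for $t<n$ and form a subvector of $\xi_0$.
For $k\ge0$, Theorem~\ref{thm:feas} gives $\lambda\|(u^i_k,y^i_k)\|^2\le V^i_k$, where $\lambda>0$ is the smallest eigenvalue of all $Q_i$ and $R_i$.
Inserting~\eqref{eq:local} and $V^i_0\le c\|\xi_0\|^2$ into these at most $nM$ terms proves~\eqref{eq:global} with
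\begin{gather*}
\beta(r,t)=(1+C_0\sqrt c)\,\rho^{(t-n)/L-1}r,\\
\delta_1(r)=C_1\sqrt L\,\max_ie_i(r),\qquad\delta_2(r)=C_1\sqrt r,
\end{gather*}
where $C_0=nM\sqrt{M/\lambda}$ and $C_1=3LC_0/(\rho(1-\rho))$.
\end{proof}

\begin{rem}\label{rem}
The statement in \citet{koehler} does not list the cost bound among its hypotheses, although their proof uses it.
That literal statement, in which $\delta_2$ may depend on the fixed number $\mu>0$, also follows.
The initial candidates jointly solve~\eqref{eq:arx} from $\xi_0$ with inputs in compact sets.
Hence $\sum_iV^i_0\le c\|\xi_0\|^2+c'$ for some constants $c,c'$, without Assumption~\ref{a:cost}.
Step~3 then gives~\eqref{eq:global} with $C_0\sqrt{c'}\,r/\mu$ added to $\delta_2(r)$.
\end{rem}

\section{Example}
A small example shows that Assumption~\ref{a:cost} cannot be omitted if the gains are to be independent of $\mu$, and that it is strictly weaker than the same bound at all times.
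Take two uncoupled copies of $x_{t+1}=u_t$, $y_t=x_t$ with sufficiently rich data, $\mathcal U_i=[-1,1]$, $Q_i=R_i=1$ and $L=4$.
Here $\xi^i_t=(u^i_{t-1},y^i_{t-1})$.
Assumption~\ref{a:term} holds with $\kappa_i=0$, $P_i=\operatorname{diag}(3,1)$, $\eta_i=\epsilon_i=1$, $\theta_i=1/3$ and every $\mu_i>0$.
Assumption~\ref{a:replan} holds with any class-$\mathcal K$ functions, because its left-hand sides vanish.

Let $\xi^i_0=(0,a)$ and use the feasible initial candidate $\hat u^i_{[0,3]}(0)=(0,1,0,0)$.
Constraint~\eqref{eq:consu} at times $0$ and $1$ forces $|u^i_0|\le\sqrt\Omega$ and $u^i_1\ge1-2\sqrt\Omega$.
For $a=0$, we have $\xi_0=0$ but $\|\xi_2\|\ge1-2\sqrt\Omega$, so \eqref{eq:global} fails for any fixed gains as $\Omega,\mu\to0$.
For $a=1$ and $\Omega=0$, Assumption~\ref{a:cost} holds with $c=2$, and Theorem~\ref{thm:stab} applies.
However, $\xi_1=0$ and $V^i_1\ge1$, so the quadratic cost bound fails at $t=1$.

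\section{Conclusion}
We have reproved the practical stability theorem of \citet{koehler} by showing that the square root of each local optimal cost contracts over one horizon, up to an offset.
Under Assumptions~\ref{a:data}--\ref{a:replan} and $\Omega\le\Omega_{\max}$, this needs only the cost decrease, the consistency constraints and elementary norm inequalities.
A quadratic bound on the initial cost then gives an exponential bound for the extended state.
As in the original work, the terminal ingredients and the bound on the effect of replanning are assumed, and we do not address how to obtain them from data.

\end{document}
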